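# Deterministic Online Multiclass Classification for Partial Feedback: Optimal Regret and Its Memory Cost under Linear Class Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification with $K$ labels in which the learner only observes whether its proposed label is correct. The class probabilities are linear in a $d$-dimensional instance, norms are bounded, and an adaptive adversary chooses the instances. The best known regret bounds in this model use random exploration, and we determine what it costs to do without it.

We give a deterministic algorithm, based on least squares with directional forgetting, whose regret over $T$ rounds is $\tilde O(\sqrt{KdT}+K^2d)$. For fixed $K$ it can also be tuned to have regret $O(T^{3/4})$ in any dimension. For fixed $K$, the smaller of these bounds is optimal up to a logarithm, even among randomized learners.

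Determinism does cost memory. For fixed $K\ge3$ and up to logarithms, the optimal regret of deterministic learners with $S$ bits, $d\lesssim S\lesssim d^2$, is $T\sqrt{d/S}+T^{3/4}$. Moreover, if $d>K\ge 3$, every deterministic learner that proposes the label with the highest linear score has linear regret, whatever its update rule.

## 1 Introduction

Online multiclass classification with partial feedback has been studied actively since the Banditron [15]. The learner hears nothing directly about a label that it does not propose, so most algorithms sometimes propose a label at random. Kaneko, Sato and Sugiyama [16] took a different route. Their algorithm, CSPA, always proposes the label with the highest linear score and treats a rejected proposal as a complementary label. It is deterministic, stores $Kd$ numbers, and has a dimension-free loss bound. They noted that this bound does not establish an advantage in regret over the methods that explore. They also suggested two further settings: stochastic labels, as in Crammer and Gentile [7], and multiple correct labels, as in Gentile and Orabona [12].

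The question behind their work is whether a deterministic learner can do as well as a randomized one, and with what resources. We answer it in the model of [7], where the class probabilities are linear and the instances are adversarial.

Earlier results for this model are summarized below, for fixed $K$, bounded norms, and up to logarithms.

| Method | Deterministic | Adaptive instances | Regret bound |
|---|---|---|---|
| Confidit [7], OFUL [1] | yes | yes | $d\sqrt T$ |
| SupLinRel [3], SupLinUCB [6] | yes | no | $\sqrt{dT}$ |
| Inverse gap weighting [2, 11] | no | yes | $\min\{\sqrt{dT},T^{3/4}\}$ |
| This paper | yes | yes | $\min\{\sqrt{dT},T^{3/4}\}$ |

The bounds in the first row lose a factor $\sqrt d$ and are vacuous once $d\ge\sqrt T$. The analyses in the second row need instances that are independent of past feedback. The randomized $T^{3/4}$ bound needs only $O(Kd)$ stored numbers. Deterministic methods can be made small by using diagonal matrices [7] or sketches [18], but the resulting guarantees are either missing or dependent on the spectrum of the data.

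Chase and Mehalel [5] showed that randomness can be removed from the related apple tasting problem. They raise the weights of experts whose advice goes untested, which is close in spirit to our method. Applied to linear predictors, their approach enumerates exponentially many experts.

In this paper we show that, for fixed $K$, determinism costs at most a logarithm in regret but requires memory quadratic in $d$. All our results assume linear class probabilities and an adaptive adversary. The contributions are as follows.

- We propose a deterministic algorithm that, in every round, slightly increases its uncertainty about each label in the direction of the current instance (Section 3).
- We prove that its regret is $\tilde O(\sqrt{KdT}+K^2d)$, and we give a dimension-free bound (Theorem 3). To our knowledge, no efficient deterministic algorithm was known to attain either rate against adaptive instances. The result covers general linear contextual bandits with $K$ actions. It extends to multi-label classification, where its leading term is optimal up to a logarithm (Theorem 4).
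- For fixed $K\ge3$ and bounded norms, we determine the regret attainable by deterministic learners with $S$ bits, up to logarithms (Corollary 8). The lower bound restricts only the prediction rule, so no choice of update rule avoids it (Theorem 6).

## 2 Preliminary

### 2.1 Problem setting

In round $t=1,\dots,T$, an adversary who knows the past proposals and feedback chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le R$. The learner proposes $\tilde y_t\in\{1,\dots,K\}$ and observes $M_t=\mathbb 1[\tilde y_t=y_t]$. Let $p_{t,i}$ be the probability that label $i$ is correct, given the past and $x_t$. The regret is the expected number of mistakes in excess of those of the Bayes classifier:

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_i p_{t,i}-p_{t,\tilde y_t}\Big).$$

### 2.2 Model

We assume $p_{t,i}=u_i^\top x_t$ for unknown vectors with $\sum_i\|u_i\|^2\le B^2$. The learner knows $T$, $R$ and $B$.

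Our upper bounds hold in a more general form. Each label has a feature vector $\phi_{t,i}\in\mathbb R^D$, and the feedback $M_t\in[0,1]$ has conditional mean $p_{t,\tilde y_t}$, where

$$p_{t,i}=u^\top\phi_{t,i}\in[0,1],\qquad \sum_i p_{t,i}\le s,\qquad \|\phi_{t,i}\|\le R,\qquad \|u\|\le B. \tag{1}$$

The number $s\in[1,K]$ is known. Multiclass classification is the case $\phi_{t,i}=e_i\otimes x_t$, $D=Kd$, $s=1$. The case $s=K$ is the linear contextual bandit with $K$ actions.

After any history, a deterministic learner has a *rule*, which is the map from the next instance to the proposal. The learner has **rule size** $S$ if all its rules belong to one family of at most $2^S$ maps. It has **memory** $S$ if its state between rounds, including any round counter, fits in $S$ bits. Memory $S$ implies rule size $S$.

We write $\|z\|_V^2=z^\top Vz$.

## 3 Proposed Method

The algorithm has parameters $\lambda>0$ and $\gamma\ge\gamma_0:=\max\{K/s,\sqrt s\}$. It keeps a vector $w$ and a positive definite matrix $V$, initially $0$ and $\lambda I$. We describe one round and omit the index $t$.

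First, $w$ is replaced by its projection in the norm $\|\cdot\|_V$ onto

$$\mathcal C=\Big\{w':\ 0\le w'^\top\phi_i\le1\text{ for all }i,\ \ \sum_i w'^\top\phi_i\le s\Big\}.$$

This convex set contains $u$, so the projection does not increase $\|u-w\|_V$. Next, set

$$m_i=w^\top\phi_i,\qquad v_i=m_i+\frac sK,\qquad \ell_i=\phi_i^\top V^{-1}\phi_i,\qquad b_i=\min\Big\{1,\frac{\gamma\ell_i}{v_i}\Big\}. \tag{2}$$

The algorithm proposes $a=\arg\max_i(m_i+b_i)$, breaking ties in a fixed order.

A bonus proportional to $\ell_i$, rather than $\sqrt{\ell_i}$, also arises in reward-biased estimation [14]. It need not make $m_i+b_i$ an upper bound on $p_i$. The first of our two updates pays for the rounds in which it does not.

### 3.1 Update rule for all labels

Whatever the feedback is, we decrease $V$ along every feature vector:

$$\bar V=V-\frac1{4\gamma^2}\sum_{i=1}^K\frac{v_i}{\ell_i}\,\phi_i\phi_i^\top. \tag{3}$$

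Here and below, terms with $\phi_i=0$ are read as zero. Rank-one decrements of this form are called *directional forgetting* in adaptive control, where they serve to track changing parameters [17]. Our parameter is fixed, and forgetting takes the place of random exploration.

In the multiclass case, (3) multiplies $\ell_i$ by $(1-v_i/(4\gamma^2))^{-1}$. The bonus of a neglected label therefore grows on the instances where it is neglected. CSPA also favors the unproposed labels after a mistake, by adding a multiple of $x$ to their weights. However, linear increments in opposite directions cancel, whereas the changes in (3) accumulate.

**Lemma 1.** *Let $F_i=v_i(p_i-m_i)^2/(4\gamma^2\ell_i)$ and $F=\sum_iF_i$. Then:*

*(a) $V/2\preceq\bar V\preceq V$ and $\ln\det\bar V\ge\ln\det V-s/\gamma^2$.*

*(b) $\|u-w\|_{\bar V}^2=\|u-w\|_V^2-F$.*

*(c) $|p_i-m_i|\le b_i+\gamma F_i$ for every $i$.*

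*Proof.* We have $V^{-1/2}\bar VV^{-1/2}=I-G$, where $G\succeq0$ and

$$\operatorname{tr}G=\frac{\sum_iv_i}{4\gamma^2}\le\frac s{2\gamma^2}\le\frac12.$$

Part (a) follows because $\ln(1-\mu)\ge-2\mu$ on $[0,1/2]$. Part (b) follows from $(u-w)^\top\phi_i=p_i-m_i$. Part (c) is immediate if $b_i=1$. Otherwise it is the AM–GM inequality

$$|p_i-m_i|\le\frac{\gamma\ell_i}{v_i}+\frac{v_i(p_i-m_i)^2}{4\gamma\ell_i}.\qquad\square$$

Thus an error on any label reduces the distance to $u$, even when that label is not proposed. The analysis of inverse gap weighting [2, 11] uses a similar inequality, but obtains the reduction by sampling the label.

### 3.2 Update rule for the proposed label

After observing $M$, set

$$\bar\ell=\phi_a^\top\bar V^{-1}\phi_a,\qquad \kappa=\min\{1/v_a,\ \bar\ell^{-1/2}\}.$$

The new vector minimizes $Q(w')=\|w'-w\|_{\bar V}^2+\kappa(M-w'^\top\phi_a)^2$. In closed form,

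$$V^+=\bar V+\kappa\phi_a\phi_a^\top,\qquad w^+=w+\kappa(M-m_a)(V^+)^{-1}\phi_a. \tag{4}$$

The number $v_a$ estimates the variance of the feedback. Reweighting by predicted values appears in [10], and capping regression weights by the uncertainty appears in [19]. The benefit of a small total reward is studied in [8, 9].

**Lemma 2.** *Let $g=\ln\det V^+-\ln\det\bar V$. Then $b_a\le2\gamma g$, and, with expectation over $M$,*

$$\mathbb E\|u-w^+\|_{V^+}^2\le\|u-w\|_{\bar V}^2+2g.$$

*Proof.* Put $q=\kappa\bar\ell$, so that $g=\ln(1+q)$. If $\kappa=1/v_a$, then $q\ge\ell_a/v_a$ by Lemma 1(a). Otherwise $q=\sqrt{\bar\ell}>v_a\ge s/K\ge1/\gamma$. In both cases

$$b_a\le\min\{1,\gamma q\}\le\gamma\min\{1,q\}\le2\gamma g.$$

The minimum of $Q$ is $\kappa(M-m_a)^2/(1+q)$, and $Q(u)=Q(w^+)+\|u-w^+\|^2_{V^+}$. Hence

$$\|u-w^+\|_{V^+}^2-\|u-w\|_{\bar V}^2=\kappa(M-p_a)^2-\frac{\kappa(M-m_a)^2}{1+q}.$$

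Let $\xi=|p_a-m_a|$ and $\nu=\operatorname{Var}M$. The right side has expectation $(q\kappa\nu-\kappa \xi^2)/(1+q)$. Since $M\in[0,1]$, we have $\nu\le p_a\le m_a+\xi$. Using $\kappa m_a\le1$ and $\kappa q=\kappa^2\bar\ell\le1$, we obtain

$$q\kappa\nu-\kappa \xi^2\le q+\kappa(q\xi-\xi^2)\le q+\frac{\kappa q^2}4\le2q.$$

Finally, $q/(1+q)\le g$. $\square$

### 3.3 Update rule for limited memory

The rank-$k$ variant keeps $V=\lambda I-N$, where $N\succeq0$ has rank at most $k$. It adds two steps after (4).

1. Project $w^+$ in the norm $\|\cdot\|_{V^+}$ onto the Euclidean ball of radius $B$.
2. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $N^+=\lambda I-V^+$. Put $\delta=\max\{\mu_{k+1},0\}$, or $\delta=0$ if $k\ge D$. The next matrix is

$$V'=\lambda I-N',\qquad N'=(N^+-\delta I)_+, \tag{5}$$

where $(\cdot)_+$ sets negative eigenvalues to zero.

This is the shrinkage step of Frequent Directions [13]. Earlier work applies it to the covariance of the observed data [18]. We apply it to the amount that has been forgotten. The state then consists of $O(kD)$ numbers.

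We call the method *greedy prediction with directional forgetting* (GDF).

> **Algorithm 1: GDF**
>
> Initialize $w=0$ and $V=\lambda I$. For $t=1,\dots,T$:
> 1. Receive the features and project $w$ onto $\mathcal C$.
> 2. Compute (2), propose $\arg\max_i(m_i+b_i)$, and observe $M_t$.
> 3. Apply (3) and then (4).
> 4. In the rank-$k$ variant, also project onto the ball and apply (5).
> 5. Keep the resulting vector and matrix as $(w,V)$.

In the multiclass case without step 4, $V$ has $K$ diagonal blocks of size $d$. The projection changes each score to $w^\top\phi_i-\tau\ell_i$ clipped to $[0,1]$, for the least $\tau\ge0$ that makes the sum at most $s$. Each block receives at most two rank-one updates. A round therefore takes $O(Kd^2+K\log K)$ arithmetic operations.

## 4 Theoretical Analysis

We begin with the regret of GDF. Write $\Lambda=\ln(2+KR^2B^2T)$.

**Theorem 3.** *Assume (1), and let*

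$$H=\lambda B^2+6D\ln\Big(1+\frac{KR^2T}{s\lambda D}\Big),\qquad\gamma=\max\big\{\gamma_0,\sqrt{sT/H}\big\}.$$

*Against every adaptive adversary, GDF satisfies*

$$\mathrm{Reg}_T\le8\sqrt{sTH}+KH/s.$$

*For multiclass classification, the choices $\lambda=Kd/B^2$ and $\lambda=R\sqrt{KT}/B$ give, respectively,*

$$O\big(\sqrt{KdT\Lambda}+K^2d\Lambda\big)\qquad\text{and}\qquad O\big(K^{1/4}\sqrt{RB}\,T^{3/4}+K^{3/2}RB\sqrt T\big).$$

*For linear contextual bandits with $K$ actions, $\lambda=D/B^2$ gives $O(\sqrt{KDT\Lambda})$.*

The proof is in Appendix A. It uses no confidence sets and no independence between the instances and past feedback.

The same argument handles multi-label classification. Each label $i$ is correct with probability $p_{t,i}=u_i^\top x_t$, with arbitrary dependence between labels, and $\sum_ip_{t,i}\le s$. A proposal is a vector $\omega\in[0,1]^K$ from a known finite set. Its value is $\sum_i\omega_ip_{t,i}-c(\omega)$ for a known cost $c$, and regret is measured in this value. The learner sees the correctness of the labels with $\omega_i>0$. This includes the ranked proposals of [12] when the link function is linear.

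In this setting GDF maximizes $\sum_i\omega_i(m_i+b_i)-c(\omega)$. It applies (3) once, and applies (4) to each observed label.

**Theorem 4.** *In the multi-label setting, GDF with $\lambda=Kd/B^2$ and $\gamma=\max\{\gamma_0,\sqrt{sT/(Kd\Lambda)}\}$ has regret $O(\sqrt{sKdT\Lambda}+K^2d\Lambda)$.*

The proof is also in Appendix A. We turn to limited memory.

**Theorem 5.** *Assume (1). Let $0<\eta\le1/K$ and $k\ge KR^2B^2/\eta^2$. The rank-$k$ variant with $\gamma=s/\eta$ and $\lambda=KR^2/\eta^2$ satisfies*

$$\mathrm{Reg}_T\le14\eta T+sKR^2B^2/\eta^3.$$

The proof is in Appendix B. With about $kd$ numbers, the long-run regret per round is thus $O(1/\sqrt k)$ for fixed $K$, $R$ and $B$. The next theorem shows that no deterministic learner does substantially better.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for multiclass classification with $K\ge3$, $R=\sqrt2$, $B=1$, and every $T$.*

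*(a) If $d\le S\le cd^2$, then for every deterministic learner of rule size $S$, some $u$ and some adaptive adversary force $\mathrm{Reg}_T\ge cT\sqrt{d/S}$.*

*(b) Let $d>K$. Suppose that every rule of a deterministic learner has the form $x\mapsto\arg\max_iw_i^\top x$, with arbitrary real weights and a fixed order for ties. Then some $u$ and some adaptive adversary force $\mathrm{Reg}_T\ge T/(32\sqrt K)$.*

The proof is in Appendix C. In both parts the learner may store its whole history and use unlimited computation to choose its next rule. Part (b) applies to CSPA with any step size. Part (a) applies to diagonal and sketched confidence-bound methods stored with finite precision.

For comparison, the following standard bounds hold for all learners.

**Proposition 7.** *The following regret can be forced even on randomized learners with full feedback.*

*(a) For multiclass classification with $K,d\ge2$, $R=\sqrt2$ and $B=1$, at least $\sqrt{nT}/32$, where $n=\min\{d-1,\lfloor\sqrt T\rfloor\}$.*

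*(b) For multi-label classification with $T\ge Kd/s$, $R=1$, $B=\sqrt{Kd}$, and suitable proposals and costs, at least $\sqrt{sKdT}/64$.*

Together these results give the trade-off between memory and regret.

**Corollary 8.** *Fix $K\ge3$, $R=\sqrt2$ and $B=1$. Let $d,T\ge2$ and $L=\ln(dT)$. Let $\mathcal R(S)$ be the minimax multiclass regret of deterministic learners with memory $S$ against adaptive adversaries. There are constants $c,C>0$, depending only on $K$, with the following properties.*

*If $CdL\le S\le cd^2$, then*

$$c\Big(T\sqrt{d/S}+T^{3/4}\Big)\le\mathcal R(S)\le C\Big(T\sqrt{dL/S}+T^{3/4}\Big).$$

*If $S\ge Cd^2L$, then*

$$c\min\{\sqrt{dT},T^{3/4}\}\le\mathcal R(S)\le C\min\{\sqrt{dTL},T^{3/4}\}.$$

*The same bounds hold with rule size in place of memory.*

Proposition 7 and Corollary 8 are proved in Appendix D.

## 5 Discussions

The Bayes classifier in our model has $Kd$ parameters, and a randomized learner of that size has regret $O(T^{3/4})$ for fixed $K$ [11]. The proof of Theorem 6 shows why a deterministic learner must be larger. Its rule has to distinguish the directions in which the alternatives have been tested from those in which they have not. Describing a subspace of untested directions can take order $d^2$ bits. A randomized rule avoids this, because it tries every alternative with a small probability on every instance.

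The results have three limitations.

- Theorem 6 uses an adversary that sees past feedback. Against a sequence fixed in advance, a deterministic learner may use the label noise as a source of randomness, and we make no claim about memory in that case.
- Corollary 8 does not determine the dependence on $K$.
- Linear class probabilities are a different assumption from separability with a margin. Our bounds do not address the finite mistake bounds studied in [4].

## 6 Conclusion

We studied deterministic classification from partial feedback, with linear class probabilities and adaptive instances. For fixed $K\ge3$ and bounded norms, directional forgetting attains the optimal regret of randomized learners up to a logarithm. Quadratic memory is needed for this over long horizons, and a low-rank variant is optimal up to a logarithm for smaller memory. Whether a comparable trade-off holds for softmax class probabilities is left open.

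## Appendix A: Proofs of Theorems 3 and 4

Define the potential

$$\Psi(w,V)=\|u-w\|_V^2-6\ln\det(V/\lambda).$$

Fix a round, and condition on the past and the current features. Let $\Psi$ be the potential at the start of the round and let $\Psi^+=\Psi(w^+,V^+)$. The projection onto $\mathcal C$ does not increase the potential. Lemmas 1 and 2 therefore give

$$\Psi-\mathbb E\Psi^+\ge(F-2g)+6(g-s/\gamma^2)=F+4g-6s/\gamma^2. \tag{6}$$

For any label $j\ne a$, Lemma 1(c), the choice of $a$, and Lemma 2 give

$$p_j-p_a\le(m_j+b_j+\gamma F_j)-(m_a-b_a-\gamma F_a)\le2b_a+\gamma F\le\gamma(F+4g).$$

The last expression is nonnegative, so the bound also holds for $j=a$. Combining it with (6),

$$\max_jp_j-p_a\le\gamma(\Psi-\mathbb E\Psi^+)+6s/\gamma. \tag{7}$$

This inequality holds from any state $(w,V)$ with $V\succ0$.

**Proof of Theorem 3.** The initial potential is at most $\lambda B^2$. Forgetting only decreases $V$, and $\kappa\le K/s$. Thus the final matrix has trace at most $\lambda D+KR^2T/s$. By the AM–GM inequality for its eigenvalues,

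$$\ln\det(V_{T+1}/\lambda)\le D\ln\Big(1+\frac{KR^2T}{s\lambda D}\Big). \tag{8}$$

Summing (7) over the rounds and taking expectations yields

$$\mathrm{Reg}_T\le\gamma H+6sT/\gamma\le7\sqrt{sTH}+KH/s+\sqrt s\,H.$$

If $H\le T$, then $\sqrt s\,H\le\sqrt{sTH}$. If $H>T$, then $\mathrm{Reg}_T\le T\le\sqrt{sTH}$. This proves the general bound.

For $\lambda=D/B^2$ we have $H=O(D\Lambda)$. For $s=1$ and $\lambda=R\sqrt{KT}/B$, the inequality $\ln(1+z)\le z$ gives $H\le7RB\sqrt{KT}$. For $s=K$, the additive term $H$ is absorbed by the same two cases as above. The three stated bounds follow. $\square$

**Proof of Theorem 4.** The matrix $V$ is block diagonal, and the updates (4) for different labels act on different blocks. Lemma 2 therefore applies to each observed label separately. By linearity of expectation, (6) holds with $g=\sum_{i:\omega_i>0}g_i$, whatever the dependence between the labels.

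Let $\omega$ be the chosen proposal and $\omega^*$ any other. Lemma 1(c) and the choice of $\omega$ bound the difference of their values by

$$2\sum_i\omega_ib_i+\gamma\sum_i(\omega_i^*+\omega_i)F_i\le4\gamma g+2\gamma F\le2\gamma(F+4g).$$

So the regret of a round is at most twice the right side of (7). There are at most $K$ updates per round, so (8) holds with $KT$ in place of $T$. Hence $\mathrm{Reg}_T=O(\gamma Kd\Lambda+sT/\gamma)$. Substituting $\gamma$ and using $\gamma_0\le K$ finishes the proof. $\square$

## Appendix B: Proof of Theorem 5

The eigenvalues of $N^+$ are below $\lambda$, since $V^+\succ0$. Hence $0\prec V'\preceq\lambda I$, and $N'$ has rank at most $k$. Inequality (7) applies in every round, so it remains to bound the increase of the potential in the two added steps.

**The distance term.** The projection onto the ball does not increase $\|u-w\|_{V^+}$, and afterwards $\|u-w\|\le2B$. The eigenvalues of $V'-V^+$ are $\mu_j-(\mu_j-\delta)_+\le\delta$. So the distance term increases by at most $4B^2\delta$.

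**The determinant term.** Put $\bar N=\lambda I-\bar V$. Then $\bar N\succeq0$ and $N^+=\bar N-\kappa\phi_a\phi_a^\top$. Thus $N^+$ has at most one negative eigenvalue, and that eigenvalue is at least $-KR^2/s$. Only the corresponding eigenvalue of $V^+$ decreases in (5). Therefore

$$\ln\det V^+-\ln\det V'\le\ln\Big(1+\frac{KR^2}{s\lambda}\Big)\le\frac{KR^2}{s\lambda}.$$

**The total shrinkage.** Since $V\preceq\lambda I$, we have $\ell_i\ge\|\phi_i\|^2/\lambda$. By (3),

$$\operatorname{tr}\bar N-\operatorname{tr}N\le\frac{\lambda\sum_iv_i}{4\gamma^2}\le\frac{\lambda s}{2\gamma^2}.$$

Since $N^+\preceq\bar N$, monotonicity of eigenvalues gives $\operatorname{tr}(N^+)_+\le\operatorname{tr}\bar N$. If $\delta>0$, the top $k$ eigenvalues each lose $\delta$. Hence $\operatorname{tr}N'\le\operatorname{tr}\bar N-k\delta$. The trace starts at zero and stays nonnegative, so

$$\sum_t\delta_t\le\frac{T\lambda s}{2\gamma^2k}.$$

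The final potential is nonnegative because $V_{T+1}\preceq\lambda I$. Summing (7) and adding the increases above,

$$\mathrm{Reg}_T\le\gamma\lambda B^2+\frac{2B^2T\lambda s}{\gamma k}+\frac{6\gamma KR^2T}{s\lambda}+\frac{6sT}\gamma.$$

With the stated parameters, $\gamma\ge sK\ge\gamma_0$. The four terms are at most $sKR^2B^2/\eta^3$, $2\eta T$, $6\eta T$ and $6\eta T$. $\square$

## Appendix C: Proof of Theorem 6

Let $d'=d-1$. We use instances $x=(1,v)$ with $v$ in the unit ball of $\mathbb R^{d'}$, and regard a rule $h$ as a function of $v$. Let $P_E$ denote the orthogonal projection onto a subspace $E$. We say that $h$ **fits** $E$ if, on the unit ball,

$$h(v)=1\text{ whenever }v\in E^\perp,\qquad h(v)\ne1\text{ whenever }\|P_Ev\|\ge\tfrac12.$$

**Lemma 9.** *Suppose that no rule of a deterministic learner fits a subspace $E$ of dimension $n\ge1$. Then some $u$ and some adaptive adversary force $\mathrm{Reg}_T\ge T/(32\sqrt n)$.*

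*Proof.* Draw $z$ uniformly from the unit sphere of $E$, and put $\Delta=1/(96\sqrt n)$. Define

$$p_1=\tfrac13+2\Delta,\qquad p_2=\tfrac13-\Delta+\tfrac14z^\top v,\qquad p_3=\tfrac13-\Delta-\tfrac14z^\top v,$$

and $p_i=0$ for $i>3$. These probabilities are nonnegative, sum to one, and are linear in $(1,v)$. The squared norm of the weights is $\frac13+6\Delta^2+\frac18<1$.

For each rule $h$ of the learner, fix a vector $v$, independent of $z$, which shows that $h$ does not fit $E$. The adversary presents the vector assigned to the current rule. It is of one of two types.

1. We have $v\in E^\perp$ and $h(v)\ne1$. The feedback has mean $\frac13-\Delta$ or $0$, and the regret is at least $3\Delta$.
2. We have $\|P_Ev\|\ge\frac12$ and $h(v)=1$. The feedback has mean $\frac13+2\Delta$, and the regret is at least $|z^\top v|/4-3\Delta$.

In neither case does the law of the feedback depend on $z$. By induction, the whole history is independent of $z$.

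A coordinate $Z$ of a uniform unit vector in $\mathbb R^n$ has $\mathbb EZ^2=1/n$ and $\mathbb EZ^4\le3/n^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac1{2\sqrt n}.$$

So, given the history, a round of the second type has $\mathbb E|z^\top v|/4\ge1/(16\sqrt n)=6\Delta$. Every round therefore has expected regret at least $3\Delta=1/(32\sqrt n)$. Some fixed $z$ attains at least the average total. $\square$

**Part (a).** We show that a small family of rules cannot fit all subspaces. Counting subspaces also underlies the space lower bound for matrix sketches in [13].

Let $n\le d'/4$, and let $E$ be the span of $n$ independent uniform unit vectors $z_1,\dots,z_n\in\mathbb R^{d'}$. Consider a rule $h$ that fits some $n$-dimensional subspace, and fix one such subspace $E'$.

Suppose that $h$ also fits $E$. Every unit vector $v\in E'^\perp$ has $h(v)=1$, and hence $\|P_Ev\|<1/2$. Since $z_j\in E$, this gives $v^\top z_j<1/2$ for all such $v$. Thus $\|P_{E'^\perp}z_j\|<1/2$, or equivalently

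$$\|P_{E'}z_j\|>\sqrt3/2\qquad\text{for all }j.$$

The function $z\mapsto\|P_{E'}z\|$ is 1-Lipschitz, with mean at most $\sqrt{n/d'}\le1/2$. By concentration of measure on the sphere, each of these $n$ independent events has probability at most $e^{-c_1d'}$, for an absolute constant $c_1>0$ and large $d$. Hence any fixed rule fits $E$ with probability at most $e^{-c_1nd'}$.

Take $n=\lceil S/(c_1d')\rceil$. If $d\le S\le cd^2$ and $c$ is small enough, then $d$ is large, $n\le d'/4$, and $n=O(S/d)$. Moreover $2^Se^{-c_1nd'}<1$, so some $E$ is fitted by none of the learner's rules. Lemma 9 gives the claim.

**Part (b).** Take any subspace $E$ of dimension $K$. For a linear rule $h$, some unit vector $v\in E$ is orthogonal to the last $d'$ coordinates of all $K-1$ vectors $w_i-w_1$. The score differences at $v$ equal those at $0$, so $h(v)=h(0)$. A rule that fits $E$ must have $h(0)=1$ and $h(v)\ne1$. Hence no linear rule fits $E$, and Lemma 9 applies with $n=K$. $\square$

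## Appendix D: Proofs of Proposition 7 and Corollary 8

**Proof of Proposition 7.** We use a standard two-point bound. Let $\rho\le1/2$ and $\theta=\frac18\sqrt{\rho/J}$, and suppose that $\theta\le\rho/2$. The Kullback–Leibler divergence between Bernoulli laws with means $\rho\pm\theta$ is at most $32\theta^2/\rho=1/(2J)$. By Pinsker's inequality, a guess of a uniformly random sign from at most $J$ samples is wrong with probability at least $1/4$. All signs below are independent and uniform.

(a) Let $J=\lfloor T/n\rfloor\ge n$ and $\rho=1/2$. Let $z$ have $n$ coordinates equal to $\pm\theta$ and the others zero. On $x=(1,v)$, set $p_1=\frac12+z^\top v$ and $p_2=\frac12-z^\top v$. The squared norm of the weights is $\frac12+2n\theta^2<1$. Present each of $v=e_1,\dots,e_n$ for $J$ rounds. A suboptimal proposal costs at least $2\theta$, so the regret is at least $nJ\theta/2\ge\sqrt{nT}/32$.

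(b) Let $J=\lfloor T/d\rfloor$ and $\rho=s/(2K)$. The assumption on $T$ gives $\theta\le\rho/2$. Let every coordinate of every $u_i$ be $\rho\pm\theta$, and let the labels be independent. Allow every $\omega\in\{0,1\}^K$, with cost $\rho\sum_i\omega_i$. Present each of $e_1,\dots,e_d$ for $J$ rounds. Each wrong decision about including a label costs $\theta$, so the regret is at least $KdJ\theta/4\ge\sqrt{sKdT}/64$. $\square$

**Proof of Corollary 8.** Constants in this proof may depend on $K$. We prove the lower bounds for rule size and the upper bounds for memory, which gives both versions.

*Lower bounds.* The second lower bound is Proposition 7(a). For the first, Theorem 6(a) gives the term $T\sqrt{d/S}$. If $d\le\sqrt T$, this term is at least $T^{3/4}$, because $S\le d^2$. If $d>\sqrt T$, Proposition 7(a) supplies the term $T^{3/4}$.

*Upper bounds with real-valued states.* Theorem 3 gives the second upper bound with $O(d^2)$ stored numbers. Its additive terms are absorbed using $\mathrm{Reg}_T\le T$.

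For the first upper bound, take an integer $k\ge1$ of order $S/(dL)$ and put $\eta=\max\{\sqrt{2K/k},T^{-1/4}\}$. If $\eta>1/K$, any fixed rule has regret at most $T=O(\eta T)$. Otherwise Theorem 5 gives regret $O(\eta T)$ with $O(kd)$ stored numbers.

*Rounding.* It remains to show that $O(L)$ bits per number suffice. In all these cases $\lambda\ge1$, $\|V\|=O(d+T)$ and $\gamma=O(\sqrt T)$. Let $\zeta=(dT)^{-3}$.

At the end of each round, project $w$ onto the unit ball in the norm $\|\cdot\|_V$. Then round its entries toward zero, with total Euclidean error at most $\zeta$. Treat the matrix as follows.

- In the full algorithm, round the entries of $V$ symmetrically to multiples of $\zeta/D$, and add $\zeta I$.
- In the rank-$k$ variant, write $N=AA^\top$ with $A\in\mathbb R^{D\times k}$. Round the entries of $A$ toward zero, finely enough that $N$ changes by at most $\zeta$ in operator norm. Then increase the current value of $\lambda$ by $\zeta$. This preserves the form $V=\lambda I-N$ and does not increase $\operatorname{tr}N$.

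Each stored number now takes $O(L)$ bits. In both cases the new matrix lies between $V$ and $V+2\zeta I$. Keep the initial $\lambda$ in the definition of $\Psi$. Rounding does not decrease the determinant, so it increases $\Psi$ by at most $O(\zeta(d+T))$ per round. The upper bound on the final log-determinant grows by $O(dT\zeta)$. After multiplication by $\gamma$, these changes add $O(1)$ to the regret.

Finally, in the rank-$k$ variant, $\lambda$ stays within a factor two of its initial value. The estimates of Appendix B therefore change only by constant factors. $\square$
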